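# A short proof of the Mironchenko–Schwenninger converse ISS Lyapunov theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mironchenko and Schwenninger proved that a linear system on a Hilbert space has a coercive quadratic $L^2$-ISS Lyapunov function if its semigroup is exponentially stable, analytic and similar to a contraction semigroup, and its input operator is $p$-admissible for some $p<2$. We reprove this theorem, including the explicit formula for the Lyapunov function, without the $H^\infty$-calculus and without regularity theory for solutions. Existence follows from a least-squares problem. If the input space is a Hilbert space, this argument needs no analyticity and allows $p=2$. The explicit formula is justified separately, by differentiating a resolvent norm and estimating a difference quotient.

**Keywords:** input-to-state stability, converse Lyapunov theorems, admissible input operators, analytic semigroups

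**MSC:** 93D09, 93C25, 47D06

## 1 Introduction

Input-to-state stability (ISS), which goes back to Sontag [15], describes how the state of a system is bounded in terms of its initial value and its input. For ordinary differential equations with Lipschitz right-hand sides, it is equivalent to the existence of an ISS Lyapunov function [16]. The infinite-dimensional theory is surveyed in [11].

Boundary inputs lead to unbounded input operators. For linear systems, ISS then amounts to exponential stability and admissibility [6], but Lyapunov functions are harder to find. Non-coercive ones were constructed in [5], and coercive ones for a class of regular, exactly observable systems in [8]. Bachmann and Mironchenko [2] recently obtained coercive ISS Lyapunov functions for all exponentially stable linear systems with $\infty$-admissible input operators. These functions need not be quadratic.

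Quadratic functions are the subject of Mironchenko and Schwenninger [12]. Their main theorem concerns an exponentially stable analytic semigroup $T$ on a Hilbert space, with generator $A$, that is similar to a contraction semigroup. It states that
$$x\mapsto\int_0^\infty\|(-A)^{1/2}T(t)x\|^2\,dt$$
is a coercive quadratic $L^2$-ISS Lyapunov function whenever the input operator is $p$-admissible for some $p<2$. They obtain boundedness and coercivity from the theory of the $H^\infty$-calculus, through the theorems of McIntosh and of Callier–Grabowski–Le Merdy [3, Theorems 7.3.1 and 7.3.7]; see also [7, 9]. They prove the dissipation inequality for classical solutions with smooth data and extend it by approximation.

**Contribution.** *We give a self-contained elementary proof of this theorem, under its original assumptions.* Apart from basic functional analysis, it uses only the textbook facts on fractional powers recalled in Section 2.

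In Section 3, existence is proved without any square function estimate. The Lyapunov function is a squared distance to a subspace, and its decay follows by concatenating two inputs. For Hilbert input spaces, the argument applies to every 2-admissible input operator and every exponentially stable semigroup similar to a contraction semigroup. We are not aware of an earlier statement of this extension. The construction is a version of Willems' required supply [18], and norms defined by such infima are a known tool in similarity problems [4].

Section 4, whose proof of the theorem is independent of Section 3, treats the explicit function. Estimating a resolvent square function by accretivity, and deriving lower bounds by duality, are classical devices; see [1, 9]. We apply the first to the *square root* of $-A$. A pointwise bound then leads from the resolvent to the semigroup, so the usual theorem on changing the square function is not needed. Dissipation is read off from the mild solution formula, for all initial states at once.

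**Notation.** Throughout, $X$ is a Hilbert space and $U$ is a Banach space. We write $L(U,X)$ for the bounded operators from $U$ to $X$, and $L(X):=L(X,X)$.

## 2 Linear systems and their Lyapunov functions

Let $A$ generate a $C_0$-semigroup $T$ on $X$. Let $X_{-1}$ be the associated extrapolation space; the extensions of $A$ and $T$ to it keep their names. For $B\in L(U,X_{-1})$, the system $\Sigma(A,B)$ is $\dot x=Ax+Bu$, with mild solution
$$\phi(t,x,u)=T(t)x+\int_0^tT(s)Bu(t-s)\,ds. \tag{1}$$

**Definition 1 (Admissibility).** The operator $B$ is *$p$-admissible* if the integral in (1) lies in $X$ for all $t>0$ and $u\in L^p(0,t;U)$. It is *$C$-admissible* if this holds for all continuous $u$.

For $p$-admissible $B$ and fixed $t$, the closed graph theorem shows that the integral is a bounded operator from $L^p(0,t;U)$ to $X$.

**Definition 2 (Quadratic $L^2$-ISS Lyapunov function [12]).** Let $B$ be $C$-admissible. Let $V(x)=\langle Px,x\rangle$, where $P=P^*\in L(X)$ and $V(x)>0$ for $x\ne0$. We call $V$ a *quadratic $L^2$-ISS Lyapunov function* if there are $a_3,a_4>0$ such that
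$$\dot V_u(x):=\limsup_{h\to0^+}\frac{V(\phi(h,x,u))-V(x)}h\le-a_3\|x\|^2+a_4\|u(0)\|^2 \tag{2}$$
for all $x\in X$ and all continuous $u$. It is *coercive* if $V(x)\ge a_1\|x\|^2$ for some $a_1>0$ and all $x$.

These notions do not change if the norm of $X$ is replaced by an equivalent Hilbert norm. The semigroup is *similar to a contraction semigroup* if it is contractive in some such norm.

Suppose for the rest of this section that $T$ is exponentially stable and analytic, and put $\Lambda:=-A$. We use the following facts [13, Section 2.6]. The fractional powers of $\Lambda$ are injective, commute with $T$ and obey the law of exponents. For $0<\alpha<1$,
$$\Lambda^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}T(t)\,dt=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\lambda^{-\alpha}(\lambda+\Lambda)^{-1}\,d\lambda . \tag{3}$$
There are $\delta>0$ and constants $M_\alpha$ such that
$$\|\Lambda^\alpha T(t)\|\le M_\alpha t^{-\alpha}e^{-\delta t},\qquad t>0,\ \alpha\ge0. \tag{4}$$

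For $\gamma\in[0,1)$, the condition $B\in L(U,X_{-\gamma})$ means that $B_\gamma:=\Lambda^{-\gamma}B\in L(U,X)$. In that case (4) gives
$$\|\Lambda^qT(t)B\|\le M_{q+\gamma}\|B_\gamma\|\,t^{-q-\gamma}e^{-\delta t},\qquad t>0,\ q\ge0. \tag{5}$$
Taking $q=0$ shows that $B$ is then $C$-admissible. As in [12], we set
$$W_q(x):=\int_0^\infty\|\Lambda^qT(t)x\|^2\,dt,\qquad q\in[0,\tfrac12].$$

**Theorem 3 (Mironchenko–Schwenninger).** *Let $T$ be exponentially stable, analytic and similar to a contraction semigroup. Assume that $B\in L(U,X_{-\gamma})$ for some $\gamma\in[0,\frac12)$, which holds if $B$ is $p$-admissible for some $p\in[1,2)$. Then:*

*(i) $\Sigma(A,B)$ has a coercive quadratic $L^2$-ISS Lyapunov function.*

*(ii) $W_{1/2}$ is such a function.*

The implication between the two assumptions on $B$ is known [14], and can be checked as follows. Let $B$ be $p$-admissible with $p<2$, and choose $\gamma\in(1-\frac1p,\frac12)$. For $v\in U$, formula (3) on $X_{-1}$ gives
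$$\Gamma(\gamma)\Lambda^{-\gamma}Bv=\int_0^\infty T(t)B\,(t^{\gamma-1}v)\,dt.$$
The integral over $(0,1)$ defines an operator in $L(U,X)$, since $t^{\gamma-1}\in L^p(0,1)$. So does the integral over $(1,\infty)$, by (4) and the identity $T(t)B=\Lambda T(t)\Lambda^{-1}B$.

## 3 Coercive quadratic Lyapunov functions for 2-admissible input operators

We assign to a state the least cost of writing it as a remainder plus the response to a past input. Analyticity is not assumed in the next theorem.

**Theorem 4.** *Let $U$ be a Hilbert space, let $T$ be exponentially stable and similar to a contraction semigroup, and let $B$ be 2-admissible. Then there are a coercive quadratic function $V$ and $\omega>0$ such that*
$$V(\phi(t,x,u))\le e^{-\omega t}V(x)+\int_0^t\|u(s)\|^2\,ds \tag{6}$$
*for all $x\in X$, $t>0$ and $u\in L^2(0,t;U)$. In particular, $V$ is an $L^2$-ISS Lyapunov function.*

**Proof.** We start with a standard renorming (cf. [12, Section 4] and [10, Proposition 3.7]). Let $\|\cdot\|_0$ be an equivalent Hilbert norm in which $T$ is contractive, and put
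$$|x|^2:=\|x\|_0^2+\int_0^\infty\|T(s)x\|_0^2\,ds.$$
By exponential stability, $2\omega|x|^2\le\|x\|_0^2$ for some $\omega>0$. For $x\in D(A)$ we thus have
$$\tfrac d{dt}|T(t)x|^2\le-\|T(t)x\|_0^2\le-2\omega|T(t)x|^2.$$
Hence $|T(t)x|\le e^{-\omega t}|x|$ for all $x\in X$. We equip $X$ with the equivalent Hilbert norm $|\cdot|$.

Let $H$ be the Hilbert space of measurable $v:(0,\infty)\to U$ with $\|v\|_H^2:=\int_0^\infty e^{-\omega s}\|v(s)\|^2ds<\infty$, and set
$$\Psi v:=\int_0^\infty T(s)Bv(s)\,ds=\sum_{n=0}^\infty T(n)\int_0^1T(s)Bv(n+s)\,ds.$$
By admissibility, the $n$-th term has norm at most $c\,e^{-\omega n}e^{\omega(n+1)/2}\|v\|_H$. Thus $\Psi\in L(H,X)$. Define
$$V(x):=\min_{v\in H}\big(|x-\Psi v|^2+\|v\|_H^2\big). \tag{7}$$
This is the squared distance in $X\oplus H$ from $(x,0)$ to the closed subspace $\{(\Psi v,v):v\in H\}$. So the minimum exists and $V$ is quadratic. The choice $v=0$ and the inequality $|x|\le|x-\Psi v|+\|\Psi\|\|v\|_H$ give
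$$(1+\|\Psi\|^2)^{-1}|x|^2\le V(x)\le|x|^2.$$

Let $v$ be the minimizer for $x$. Put $\tilde v(s):=u(t-s)$ for $s<t$ and $\tilde v(s):=v(s-t)$ for $s>t$. By (1),
$$\phi(t,x,u)-\Psi\tilde v=T(t)(x-\Psi v),\qquad \|\tilde v\|_H^2\le\int_0^t\|u(s)\|^2ds+e^{-\omega t}\|v\|_H^2 .$$
Inserting $\tilde v$ into the minimum defining $V(\phi(t,x,u))$ yields (6). For continuous $u$, it follows that $\dot V_u(x)\le-\omega V(x)+\|u(0)\|^2$. $\square$

**Proof of Theorem 3(i).** Write $B=\Lambda^\gamma B_\gamma$. By (4), $\|\Lambda^\gamma T(\cdot)\|\in L^2(0,\infty)$. Hence $\Lambda^\gamma$ is a 2-admissible input operator, with the Hilbert space $X$ as its input space. Apply Theorem 4 to $\Sigma(A,\Lambda^\gamma)$ and the inputs $B_\gamma u$. $\square$

The assumptions of Theorem 4 on $T$ and $B$ are necessary, as was essentially observed in [12]. We therefore have a criterion.

**Corollary 5.** *Let $U$ be a Hilbert space and let $B$ be $C$-admissible. Then $\Sigma(A,B)$ has a coercive quadratic $L^2$-ISS Lyapunov function if and only if $B$ is 2-admissible and $T$ is exponentially stable and similar to a contraction semigroup.*

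**Proof.** Only necessity remains. Let $V$ be such a function. Solutions with constant inputs are continuous in $X$, so (2) can be integrated along them.

For $u=0$ we get $V(T(t)x)\le e^{-ct}V(x)$ with some $c>0$. Thus $T$ is exponentially stable and contractive in the norm $\sqrt V$. For step functions $u$, concatenation gives $a_1\|\phi(t,0,u)\|^2\le a_4\|u\|_{L^2(0,t;U)}^2$. Since step functions are dense, $B$ is 2-admissible. $\square$

## 4 Explicit (non-)coercive Lyapunov functions for analytic systems

In this section, $T$ is exponentially stable and analytic. We first prove the classical square function estimate.

**Lemma 6.** *If $T$ is similar to a contraction semigroup, then there are $a_1,a_2>0$ such that $a_1\|x\|^2\le W_{1/2}(x)\le a_2\|x\|^2$ for all $x\in X$.*

**Proof.** The claim is invariant under equivalent renorming, so we may assume that $T$ is contractive. Then $\operatorname{Re}\langle(\lambda+\Lambda)^{-1}z,z\rangle\ge0$ for $\lambda>0$ and $z\in X$. By (3), the bounded operator $J:=\Lambda^{-1/2}$ satisfies $\operatorname{Re}\langle Jz,z\rangle\ge0$ as well. Consequently, for $\tau>0$, the operator $J+\tau$ is invertible and $\|Jz\|\le\|(J+\tau)z\|$.

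Fix $x\in X$ and put
$$y(\tau):=J(J+\tau)^{-1}x,\qquad w(\tau):=-y'(\tau)=J(J+\tau)^{-2}x.$$
Then $\|y\|\le\|x\|$ and $y=(J+\tau)w$. Therefore
$$-\tfrac d{d\tau}\|y\|^2=2\operatorname{Re}\langle w,(J+\tau)w\rangle\ge2\tau\|w\|^2,$$
and integration gives $\int_0^\infty2\tau\|w(\tau)\|^2\,d\tau\le\|x\|^2$.

Since $Jx=(J+\tau)^2w(\tau)$, we have
$$\Lambda^{1/2}T(\tau^2)x=\Lambda T(\tau^2)Jx=\big(I+2\tau\Lambda^{1/2}+\tau^2\Lambda\big)T(\tau^2)\,w(\tau).$$
By (4), the norm of this vector is at most $K\|w(\tau)\|$, where $K:=M_0+2M_{1/2}+M_1$. The substitution $t=\tau^2$ now gives $W_{1/2}(x)\le K^2\|x\|^2$.

The adjoint semigroup satisfies the same assumptions with the same constants. Applying the upper bound to it and using the Cauchy–Schwarz inequality, we obtain
$$\begin{aligned}\tfrac12\|x\|^2&=\int_0^\infty\langle\Lambda T(2t)x,x\rangle\,dt\\&=\int_0^\infty\big\langle\Lambda^{1/2}T(t)x,(\Lambda^{1/2}T(t))^*x\big\rangle\,dt\le K\|x\|\,W_{1/2}(x)^{1/2}.\end{aligned} \tag{8}$$
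This is the lower bound, with $a_1=1/(4K^2)$. $\square$

The dissipation inequality is no harder for the whole family $W_q$ than for $q=\frac12$. We therefore prove it in the generality of [12, Section 5]. Similarity to a contraction semigroup is not assumed here.

**Theorem 7.** *Let $q\in[0,\frac12]$ and $\gamma\ge0$ satisfy $q+\gamma<1$, and let $B\in L(U,X_{-\gamma})$. If $q=\frac12$, assume that $W_{1/2}$ is finite on $X$. Then $W_q$ is a quadratic, possibly non-coercive, $L^2$-ISS Lyapunov function for $\Sigma(A,B)$.*

**Proof.** The linear map $x\mapsto\Lambda^qT(\cdot)x$ from $X$ to $L^2(0,\infty;X)$ is injective. It is bounded by (4) if $q<\frac12$, and by the closed graph theorem if $q=\frac12$. Hence $W_q$ is quadratic and positive for $x\neq0$.

Put $M:=M_0$ and $k(t):=\|\Lambda^qT(t)B\|$. By (5), $\kappa:=\int_0^\infty k(t)\,dt$ is finite. Fix $x\in X$, $h>0$ and a continuous input $u$, and set
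$$a:=\|\Lambda^qT(h)x\|,\qquad m:=\max_{[0,h]}\|u\|,\qquad g(t):=\int_0^hk(t+s)\,ds.$$
Then $g\le\kappa$ and $\int_0^\infty g(t)\,dt\le\kappa h$. By (1),
$$\|\Lambda^qT(t)\phi(h,x,u)\|\le\|\Lambda^qT(t+h)x\|+m\,g(t),\qquad t>0,$$
and the first term on the right is at most $Ma$. Squaring and integrating gives
$$W_q(\phi(h,x,u))\le\int_h^\infty\|\Lambda^qT(t)x\|^2\,dt+2Mam\kappa h+m^2\kappa^2h.$$
For $0<t\le h$ we have $a\le M\|\Lambda^qT(t)x\|$. The last integral is therefore at most $W_q(x)-ha^2/M^2$, and
$$\frac{W_q(\phi(h,x,u))-W_q(x)}h\le-\frac{a^2}{M^2}+2M\kappa am+\kappa^2m^2\le-\frac{a^2}{2M^2}+(2M^4+1)\kappa^2m^2.$$
Finally, $a\ge\|T(h)x\|/\|\Lambda^{-q}\|$. Letting $h\to0^+$ proves (2). $\square$

**Proof of Theorem 3(ii).** By Lemma 6, $W_{1/2}$ is finite and coercive. Apply Theorem 7 with $q=\frac12$. $\square$

**Remark 8.** If $A$ is self-adjoint, the two equalities in (8) show that $W_{1/2}(x)=\frac12\|x\|^2$, as in [12].

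The two constructions are different. For a merely 2-admissible input operator, the function (7) cannot in general be replaced by $W_{1/2}$.

**Example 9.** We use a diagonal system taken from [12] and [17, Example 5.3.11]. Let $X=\ell^2$, $U=\mathbb C$, $Ax=(-2^nx_n)_{n\ge1}$ and $Bc=(2^{n/2}c)_{n\ge1}$. The Gram matrix of the functions $s\mapsto2^{n/2}e^{-2^ns}$ in $L^2(0,\infty)$ has entries
$$\frac{2^{(n+j)/2}}{2^n+2^j}\le2^{-|n-j|/2},$$
so it is bounded on $\ell^2$. Hence $B$ is 2-admissible, and Theorem 4 applies.

Now take $u\equiv1$, and let $x_n=\frac12\,2^{-n/2}$ for $n\le N$ and $x_n=0$ otherwise. The Dini derivative of $\|\cdot\|^2$ at $x$ is at least
$$\sum_{n\le N}2x_n(-2^nx_n+2^{n/2})=\frac N2.$$
As $N$ is arbitrary, $W_{1/2}=\frac12\|\cdot\|^2$ violates (2).

## 5 Summary and closing remarks

The table lists the quadratic $L^2$-ISS Lyapunov functions obtained above. In each row, $X$ is a Hilbert space and $T$ is exponentially stable.

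| Semigroup | Input operator | Lyapunov function | Result |
|---|---|---|---|
| similar to a contraction semigroup | 2-admissible, $U$ Hilbert | (7), coercive | Theorem 4 |
| analytic and similar to a contraction semigroup | $B\in L(U,X_{-\gamma})$, $\gamma<\frac12$ | $W_{1/2}$, coercive | Theorem 3 |
| analytic | $B\in L(U,X_{-\gamma})$, $\gamma<1-q$ | $W_q$ with $q<\frac12$, possibly non-coercive | Theorem 7 |

Solving the least-squares problem (7) gives $V(x)=\langle(I+\Psi\Psi^*)^{-1}x,x\rangle$ in the scalar product of $|\cdot|$. Here $\Psi\Psi^*$ is a weighted controllability Gramian. Thus $V$ depends on $B$, whereas the single function $W_{1/2}$ serves all the input operators in Theorem 3.

For Hilbert input spaces, Corollary 5 shows that analyticity and the strict inequality $p<2$ are not needed for existence. The scalar product of $U$ is what makes (7) quadratic, and we do not claim the criterion for general Banach input spaces. Theorem 3 has no such restriction.

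## References

[1] D. Albrecht, X. Duong, A. McIntosh. Operator theory and harmonic analysis. *Proc. Centre Math. Appl. Austral. Nat. Univ.* 34, Part III (1996), 77–136.

[2] P. Bachmann, A. Mironchenko. Converse Lyapunov theorem for input-to-state stability of infinite-dimensional systems. arXiv:2611.12601 (2026).

[3] M. Haase. *The Functional Calculus for Sectorial Operators.* Birkhäuser, 2006.

[4] J. A. R. Holbrook. Operators similar to contractions. *Acta Sci. Math. (Szeged)* 34 (1973), 163–168.

[5] B. Jacob, A. Mironchenko, J. R. Partington, F. Wirth. Noncoercive Lyapunov functions for input-to-state stability of infinite-dimensional systems. *SIAM J. Control Optim.* 58 (2020), 2952–2978.

[6] B. Jacob, R. Nabiullin, J. R. Partington, F. L. Schwenninger. Infinite-dimensional input-to-state stability and Orlicz spaces. *SIAM J. Control Optim.* 56 (2018), 868–889.

[7] C. Le Merdy. The similarity problem for bounded analytic semigroups on Hilbert space. *Semigroup Forum* 56 (1998), 205–224.

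[8] S. Marx. Coercive ISS-Lyapunov functionals for regular infinite-dimensional systems and applications. arXiv:2403.11596 (2024).

[9] A. McIntosh. Operators which have an $H_\infty$ functional calculus. *Proc. Centre Math. Anal. Austral. Nat. Univ.* 14 (1986), 210–231.

[10] V. Mehrmann, T. Reis. Dissipative Hamiltonian representations of linear evolution equations. arXiv:2611.05063 (2026).

[11] A. Mironchenko, C. Prieur. Input-to-state stability of infinite-dimensional systems: recent results and open questions. *SIAM Rev.* 62 (2020), 529–614.

[12] A. Mironchenko, F. L. Schwenninger. Quadratic ISS Lyapunov functions for linear analytic systems. arXiv:2303.15093. Earlier title: Coercive quadratic converse ISS Lyapunov theorems for linear analytic systems.

[13] A. Pazy. *Semigroups of Linear Operators and Applications to Partial Differential Equations.* Springer, 1983.

[14] P. Preußler, F. L. Schwenninger. On checking $L^p$-admissibility for parabolic control systems. In *Systems Theory and PDEs*, Birkhäuser, 2024.

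[15] E. D. Sontag. Smooth stabilization implies coprime factorization. *IEEE Trans. Automat. Control* 34 (1989), 435–443.

[16] E. D. Sontag, Y. Wang. On characterizations of the input-to-state stability property. *Systems Control Lett.* 24 (1995), 351–359.

[17] M. Tucsnak, G. Weiss. *Observation and Control for Operator Semigroups.* Birkhäuser, 2009.

[18] J. C. Willems. Dissipative dynamical systems. Part I: General theory. *Arch. Rational Mech. Anal.* 45 (1972), 321–351.
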